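# Lazy Follow-the-Perturbed-Leader in Markov Decision Processes: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

We revisit the main theorem of Yu, Mannor, and Shimkin (2009), which states that their Lazy FPL algorithm has almost surely vanishing regret in a Markov decision process with arbitrarily varying rewards. The theorem is false as stated. In an example with two states and two actions that meets all of its hypotheses, the average regret converges to $1/576$. We then show that the theorem holds, with the same hypotheses and conclusion, once one step of the algorithm is changed: the value function must account for the noise that the agent adds when it acts. The proof is a single telescoping sum. The same sum handles a variant that solves one linear program per phase.

*Key words:* Markov decision processes; online learning; follow the perturbed leader

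*MSC subject classification:* Primary: 90C40; secondary: 68T05

## 1. Introduction.

An online algorithm has no regret if, in the long run, its average reward is at least that of the best fixed decision in hindsight. The oldest such algorithm, due to Hannan [7], adds noise to the past rewards and selects the decision that then looks best. Kalai and Vempala [8] extended this follow-the-perturbed-leader (FPL) rule to linear optimization.

In a Markov decision process (MDP), actions also move the state, and the benchmark is the best stationary policy. Even-Dar et al. [5] obtained vanishing expected regret by running an experts algorithm at each state. Dick et al. [4] used mirror descent over stationary distributions, and Guan et al. [6] placed both approaches in a common framework. Yu et al. [15] proposed the Lazy FPL algorithm, which solves the MDP for the average past reward once per phase and then acts greedily on noisy action values. Their main result [15, Theorem 4.1] asserts that this algorithm has no regret with probability one.

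That assertion is false, so it has no proof in its published form. We disprove it and prove a corrected statement. The contributions are the following:

- An explicit counterexample to [15, Theorem 4.1], valid for every phase schedule that the theorem allows.
- A short proof of the theorem after a change in how the value function is computed. The assumptions, phases, noise, action rule, and almost-sure conclusion all stay the same.
- A bound on the expected regret that decays at least as fast as the one claimed in [15].

The argument in [15] relies on two sensitivity theorems for linear programs, a comparison of the stationary distributions of consecutive policies, and an induction over the leaders. The argument of Even-Dar et al. [5] combines an experts bound at each state with an estimate of how the state distribution tracks a changing policy, and it assumes that every policy contracts in one step. Our proof needs none of these. It follows one number, the optimal average reward of the noisy problem, and bounds its increments by subtracting two optimality equations.

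Several ingredients are borrowed. The overlap estimate for shifted uniform noise is from Kalai and Vempala [8], and the use of an expected maximum as a potential follows Abernethy et al. [1]. Optimality equations with an expected maximum come from dynamic discrete choice (Rust [12]); Mai and Jaillet [9] relate them to regularized MDPs. Neu et al. [10] study the entropic average-reward version, and they warn against combining softmax policies with unregularized values. Forcing linear regret by steering a learner around a closed loop appears, for gradient descent, in Barakat et al. [3] and Soleymani et al. [13]. We know of no earlier counterexample to the theorem of [15].

The model is set out in §2, and the counterexample in §3. Section 4 proves the corrected theorem, §5 treats the linear programming variant, and §6 concludes. The lemmata are proved in the appendix. No result of [15] is used.

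## 2. Problem definition.

The MDP has finite state and action sets $S$ and $A$, a known transition kernel $P$, and a fixed initial state $s_0$. At step $t=0,1,\ldots$, the agent sees the state $\mathbf s_t$ and takes an action $\mathbf a_t$. It then earns $r_t(\mathbf s_t,\mathbf a_t)$ and observes the whole function $r_t\colon S\times A\to[0,1]$.

Let $\Sigma$ be the set of stationary policies $\mu\colon S\to\Delta(A)$. Let $d_t(\mu;s)$ be the law of the state-action pair after $t$ steps of $\mu$ from state $s$. We write $\langle\cdot,\cdot\rangle$ for the inner product and $\|\cdot\|$ for the maximum norm, fix a reference state $s^+$, and set
$$(Ph)(s,a)\triangleq\sum_{s'}P(s'\mid s,a)h(s'),\qquad X_t\triangleq\sum_{j<t}r_j .$$

### 2.1. Assumptions.

We make the same two assumptions as [15].

**Assumption 2.1 (Uniform Ergodicity).** *Each $\mu\in\Sigma$ has a unique stationary state-action distribution $\pi(\mu)$. For some $\gamma>0$, we have $\|d_t(\mu;s)-\pi(\mu)\|_1\le 2e^{1-t/\gamma}$ for all $\mu$, $s$, and $t$.*

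**Assumption 2.2 (Oblivious Opponent).** *The sequence $r_0,r_1,\ldots$ is nonrandom and is chosen before play begins.*

Transient states are allowed. With $\kappa\triangleq 2e(1+\gamma)$, Assumption 2.1 gives
$$\sum_{t\ge0}\|d_t(\mu;s)-\pi(\mu)\|_1\le\kappa. \tag{1}$$
By stationarity, every $h\colon S\to\mathbb R$ satisfies
$$\sum_{s,a}\pi(\mu)(s,a)\,\big[(Ph)(s,a)-h(s)\big]=0. \tag{2}$$

### 2.2. Regret.

The average regret, denoted $L_T^W$ in [15], is
$$L_T\triangleq\sup_{\mu\in\Sigma}\frac1T\sum_{t<T}\langle r_t,d_t(\mu;s_0)\rangle-\frac1T\sum_{t<T}r_t(\mathbf s_t,\mathbf a_t).$$

All algorithms below use the phases of [15]. Fix $\epsilon\in(0,1/3)$ and let $\alpha=1/3-\epsilon$. Phase $m\ge1$ has length $\ell_m=\lceil m^\alpha\rceil$ and consists of the steps $t_m\le t<t_{m+1}$, where $t_1=0$. (Under this formula, phase 0 of [15] is empty.) Put
$$\beta\triangleq\frac{\alpha}{1+\alpha},\qquad\text{so that}\quad\max\{0,\tfrac14-\epsilon\}<\beta<\tfrac14 .$$
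For a horizon $T$, let $M$ be the phase that contains step $T-1$. Then
$$M\le3T^{1-\beta},\qquad \ell_M\le3T^\beta,\qquad \ell_m\le\ell_{m+1}\le2\ell_m. \tag{3}$$
The first two bounds follow from $T>t_M\ge(M-1)^{1+\alpha}/(1+\alpha)$.

Suppose that the agent follows a stationary policy $\sigma_m$ throughout phase $m$, and let $\pi_m\triangleq\mathbb E[\pi(\sigma_m)]$. Let $R_m$ be the sum of the functions $r_t$ over the steps $t<T$ of phase $m$. The steady-state counterpart of $TL_T$ is the nonrandom quantity
$$D_T\triangleq\sup_{\mu\in\Sigma}\langle X_T,\pi(\mu)\rangle-\sum_{m=1}^M\langle R_m,\pi_m\rangle. \tag{4}$$

**Lemma 2.1 (Reduction to Steady State).** *Let Assumptions 2.1 and 2.2 hold. Suppose that each $\sigma_m$ is determined by the rewards and, possibly, by a fresh random draw independent of the past. Then $|\mathbb E[L_T]-D_T/T|\le4\kappa T^{-\beta}$, and $L_T-D_T/T\to0$ with probability 1.*

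## 3. Counterexample.

We first recall the algorithm of [15]. For $m\ge2$, let $\hat r_m=X_{t_m}/t_m$ and $\zeta_m=\sqrt{t_{m+1}}$. The noise variables $\mathbf n_t(a)$ are independent over $t$ and $a$. During phase $m$, they are uniform on $[-1/\zeta_m,1/\zeta_m]$.

**Algorithm 1 (Lazy FPL of Yu et al. [15])**

(i) (*Initialize.*) In the first phase, use any stationary policy.

(ii) (*Update.*) When phase $m\ge2$ begins, let $(\lambda_m,h_m)$ minimize $\lambda$ subject to
$$\lambda+h(s)\ge(\hat r_m+Ph)(s,a)\quad\text{for all }(s,a),\qquad h(s^+)=0. \tag{5}$$

(iii) (*Act.*) At each step $t$ of phase $m$, take
$$\mathbf a_t=\arg\max_{a\in A}\big\{(\hat r_m+Ph_m)(\mathbf s_t,a)+\mathbf n_t(a)\big\}. \tag{6}$$

The claim of [15, Theorem 4.1] is that, under Assumptions 2.1 and 2.2, this algorithm satisfies $\limsup_T L_T\le0$ with probability 1.

In the following example, the opponent uses the rewards in state 1 to control how often the agent visits state 2. It withdraws reward from state 2 while visits are frequent and restores it while they are rare.

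**Example 3.1 (A Closed Loop of Rewards).** Let $S=\{1,2\}$ and $A=\{0,1\}$, with
$$P(2\mid1,0)=\tfrac14,\qquad P(2\mid1,1)=\tfrac34,\qquad P(2\mid2,0)=P(2\mid2,1)=\tfrac12 .$$
Let $w(\theta)=(w_1(\theta),w_2(\theta))$, $\theta\ge0$, travel at unit speed and with period 8 around the square
$$(0,0)\to(0,2)\to(2,2)\to(2,0)\to(0,0).$$
For real $t\ge0$, put $W_s(t)=\sqrt t\;w_s(\sqrt t/2)$. The rewards are
$$r_t(s,0)=\tfrac12,\qquad r_t(s,1)=\tfrac12-W_s(t+1)+W_s(t).$$
Thus $W_s(t)\ge0$ is the amount by which action 1 trails action 0 in state $s$ after $t$ steps.

**Theorem 3.1 (Linear Regret of Lazy FPL).** *Example 3.1 satisfies Assumptions 2.1 and 2.2. For every $\epsilon\in(0,1/3)$, Algorithm 1 applied to this example has $L_T\to1/576$ with probability 1.*

**Proof.** *Step 0: the hypotheses.* Under any stationary policy, the probabilities of moving to state 2 from the two states differ by at most $1/4$. Hence $\|d_t(\mu;s)-\pi(\mu)\|_1\le2\cdot4^{-t}$, and Assumption 2.1 holds with $\gamma=1$. The rewards are fixed in advance. Away from the corners of the square,
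$$W_s'(t)=\frac14\,w_s'(\sqrt t/2)+\frac{w_s(\sqrt t/2)}{2\sqrt t}. \tag{7}$$
Because $|w_s'|\le1$ and $0\le w_s(\theta)\le\theta$, we have $|W_s'|\le1/2$. All rewards therefore lie in $[0,1]$.

*Step 1: the policies.* Since $\hat r_m(s,1)\le\hat r_m(s,0)=1/2$, the pair $(\lambda,h)=(1/2,0)$ is feasible in (5). It is also the only optimum. Indeed, at a state where a feasible $h$ is smallest, the constraint for action 0 gives $\lambda\ge1/2$. Equality forces $h$ to be constant, because all transition probabilities are positive.

Hence $h_m=0$, and rule (6) selects action 1 in state $s$ when
$$\zeta_m\big(\mathbf n_t(1)-\mathbf n_t(0)\big)>\frac{\zeta_mW_s(t_m)}{t_m}=\sqrt{t_{m+1}/t_m}\;w_s(\sqrt{t_m}/2).$$
By (3), $\ell_m=o(\sqrt{t_m})$. The right-hand side is therefore $w_s(\sqrt t/2)+o(1)$, uniformly over real $t\in[t_m,t_{m+1}]$. The left-hand side is a difference of two independent uniform variables on $[-1,1]$, so it exceeds $v\ge0$ with probability
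$$\phi(v)=\tfrac18\max\{2-v,0\}^2 .$$
If action 1 has probability $\phi(v)$ in state 1, then the stationary probability of state 2 is
$$\nu(v)=\frac{1+2\phi(v)}{3+2\phi(v)}.$$
Consequently, $\pi_m(s,1)=f_s(w(\sqrt t/2))+o(1)$ over the same range of $t$, where
$$f_1(w)=(1-\nu(w_1))\,\phi(w_1),\qquad f_2(w)=\nu(w_1)\,\phi(w_2).$$

*Step 2: one loop.* Let $\psi(\theta)=\sum_s f_s(w(\theta))\,w_s'(\theta)$. The term $s=1$ integrates to zero over a period, since $f_1$ depends only on $w_1$. In the term $s=2$, the coordinate $w_2$ rises while $w_1=0$ and falls while $w_1=2$. Thus
$$\int_0^8\psi(\theta)\,d\theta=\big(\nu(0)-\nu(2)\big)\int_0^2\phi(v)\,dv=\Big(\frac12-\frac13\Big)\cdot\frac13=\frac1{18}.$$
So $\psi$ is periodic with mean $1/144$, and $\psi-1/144$ has a bounded primitive.

*Step 3: the regret.* The supremum in (4) equals $T/2$, and it is attained by always taking action 0. Let $m(t)$ be the index with $t_{m(t)}\le t<t_{m(t)+1}$. The last term of (7) tends to zero, so Step 1 gives
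$$D_T=\sum_s\int_0^T\pi_{m(t)}(s,1)\,W_s'(t)\,dt=\frac14\int_0^T\psi(\sqrt t/2)\,dt+o(T).$$
Substituting $t=4\theta^2$ and integrating by parts, we find
$$\int_0^T\psi(\sqrt t/2)\,dt=\int_0^{\sqrt T/2}8\theta\,\psi(\theta)\,d\theta=\frac T{144}+O(\sqrt T).$$
Hence $D_T/T\to1/576$, and Lemma 2.1 completes the proof. □

**Remark 3.1.** The published proof fails at [15, Lemma 4.5]. That lemma bounds the per-step cost of the noise, measured against $\hat r_m$, by $2|A|/\zeta_m^2$. In Example 3.1, along phases where $w$ approaches $(0,1)$, this cost is $(1/16+o(1))/\zeta_m$. A factor $\zeta_m$ is lost in Equation (39) of [15].

## 4. Follow the perturbed leader.

Algorithm 1 acts with noise but computes $h_m$ as if its future actions had none. In this section, we remove this mismatch and prove the no-regret property.

### 4.1. Algorithm description.

Let $\mathbf u$ be uniform on $[-1,1]^A$. For $q\in\mathbb R^A$ and $\delta>0$, define
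$$F_\delta(q)\triangleq\mathbb E\max_{a\in A}\{q(a)+\delta\mathbf u(a)\}.$$
For a reward function $x\colon S\times A\to\mathbb R$, the *perturbed optimality equation* is
$$\lambda+h(s)=F_\delta\big((x+Ph)(s,\cdot)\big)\quad\text{for all }s,\qquad h(s^+)=0. \tag{8}$$
It has exactly one solution $(\lambda,h)$, by Lemma 4.3 below.

**Algorithm 2 (Corrected Lazy FPL)**

Run Algorithm 1, except that in step (ii) the pair $(\lambda_m,h_m)$ is the solution of (8) with $x=\hat r_m$ and $\delta=1/\zeta_m$.

We write $\Lambda(x,\delta)$ for the number $\lambda$ in (8). We write $\sigma(x,\delta)$ for the stationary policy that, in state $s$, picks the action maximizing $(x+Ph)(s,a)+\delta\mathbf u(a)$. Multiplying $x$ and $\delta$ by the same positive constant multiplies $(\lambda,h)$ by that constant and leaves this policy unchanged. In phase $m\ge2$, Algorithm 2 therefore follows
$$\sigma_m=\sigma(X_{t_m},\delta_m),\qquad\text{where }\delta_m\triangleq t_m/\sqrt{t_{m+1}}.$$

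### 4.2. Results.

**Theorem 4.1 (No-Regret Property of Corrected Lazy FPL).** *Let Assumptions 2.1 and 2.2 hold. For every $\epsilon\in(0,1/3)$, Algorithm 2 satisfies*
$$\limsup_{T\to\infty}L_T\le0\quad\text{with probability 1.}$$

**Remark 4.1.** If the transitions do not depend on the action, then $h_m$ has no effect on rule (6), and the two algorithms act identically. The original statement of [15] is therefore true in that case.

The theorem follows from a finite-time bound. Let $C\triangleq5|A|\kappa^2$.

**Proposition 4.1 (Regret Bound).** *Under the assumptions of Theorem 4.1, for all $T\ge1$,*
$$D_T\le35\,C\,T^{1/2+\beta}\qquad\text{and}\qquad\mathbb E[L_T]\le(4\kappa+35C)\,T^{-\beta}. \tag{9}$$

**Remark 4.2.** Since $\beta>1/4-\epsilon$, this recovers the rate $O(T^{-1/4+\epsilon}\log T)$ claimed in [15, Proposition 4.1]. Our constant has no explicit dependence on $|S|$, but it is quadratic rather than linear in $\gamma$. The variant in §5 is linear in $\gamma$.

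We use three lemmata. The first two serve to prove the third.

**Lemma 4.1 (Shifted Noise).** *Let $K$ be a finite set of probability vectors in $\mathbb R^n$, let $\mathbf u$ be uniform on $[-1,1]^n$, and let $\delta>0$. Put $F(q)=\mathbb E\max_{k\in K}\langle q+\delta\mathbf u,k\rangle$, and let $p(q)$ be the expectation of the almost surely unique maximizer. For all $q,z\in\mathbb R^n$, there is a probability vector $\bar p$ such that*
$$F(q+z)-F(q)=\langle z,\bar p\rangle\le\langle z,p(q)\rangle+n\|z\|^2/\delta .$$

When $K$ consists of the unit vectors of $\mathbb R^A$, we have $F=F_\delta$, and $p(q)$ is the law of the selected action.

**Lemma 4.2 (Bounded Relative Values).** *Let Assumption 2.1 hold, and let $\mu\in\Sigma$, $\rho\in(0,1]$, $c\in\mathbb R$, and $y\colon S\times A\to\mathbb R$. If $g(s^+)=0$ and*
$$c+g(s)=\langle(y+\rho Pg)(s,\cdot),\mu(s)\rangle\quad\text{for all }s,$$
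*then $\|g\|\le2\kappa\|y\|$.*

**Lemma 4.3 (Perturbed Optimal Reward).** *Let Assumption 2.1 hold. Equation (8) has a unique solution. For all $x,y\colon S\times A\to\mathbb R$ and $\delta'\ge\delta>0$,*

(a) $\ \sup_{\mu\in\Sigma}\langle x,\pi(\mu)\rangle\le\Lambda(x,\delta)\le\|x\|+\delta$;

(b) $\ \Lambda(x,\delta')-\delta'\le\Lambda(x,\delta)-\delta$;

(c) $\ \Lambda(x+y,\delta)\le\Lambda(x,\delta)+\langle y,\pi(\sigma(x,\delta))\rangle+C\|y\|^2/\delta$.

Part (c) says that, up to a second-order term, $\Lambda$ grows by no more than the agent earns. Part (a) says that $\Lambda$ dominates the benchmark.

**Proof of Proposition 4.1.** The case $T=1$ is trivial, so let $M\ge2$.

*Step 0: the noise levels.* For $m\ge2$, Equation (3) gives
$$\frac{t_{m+2}}{t_{m+1}}\le1+\frac{2\ell_m}{t_m}\le\Big(\frac{t_{m+1}}{t_m}\Big)^2\qquad\text{and}\qquad t_{m+1}\le t_m+2\ell_{m-1}\le3t_m.$$
The first chain shows that $\delta_m\le\delta_{m+1}$. The second shows that $\delta_m\ge\sqrt{t_{m+1}}/3$ and that $\delta_{M+1}\le\sqrt{t_{M+1}}\le\sqrt{3T}$.

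*Step 1: the telescoping sum.* Let $\Phi_m=\Lambda(R_1+\cdots+R_{m-1},\delta_m)-\delta_m$. By parts (b) and (c) of Lemma 4.3,
$$\Phi_{m+1}-\Phi_m\le\langle R_m,\pi_m\rangle+C\ell_m^2/\delta_m,\qquad m=2,\ldots,M.$$
By part (a), $\Phi_2\le1$ and $\Phi_{M+1}\ge\sup_\mu\langle X_T,\pi(\mu)\rangle-\sqrt{3T}$. Summing over $m$ and using $\langle R_1,\pi_1\rangle\ge0$, we obtain
$$D_T\le1+\sqrt{3T}+3C\ell_M\sum_{m=2}^M\frac{t_{m+1}-t_m}{\sqrt{t_{m+1}}}\le1+\sqrt{3T}+6C\ell_M\sqrt{3T}.$$
Because $\ell_M\le3T^\beta$ and $C\ge1$, this gives the first bound in (9). The second follows from Lemma 2.1 and $\beta<1/4$. □

**Proof of Theorem 4.1.** Proposition 4.1 gives $\limsup_T D_T/T\le0$, and Lemma 2.1 gives $L_T-D_T/T\to0$ with probability 1. □

## 5. Perturbing before solving.

Equation (8) is nonlinear. One can instead keep the cost at one linear program per phase by changing the noise and adding it before the MDP is solved. The result is the algorithm of Kalai and Vempala [8] run in phases, and we claim no novelty for it. For episodic MDPs, see Even-Dar et al. [5] and Wang and Dong [14].

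**Algorithm 3 (Lazy FPL with Perturbed Rewards)**

(i) (*Initialize.*) In the first phase, use any stationary policy.

(ii) (*Sample.*) When phase $m\ge2$ begins, draw a fresh $\mathbf u_m$ uniformly from $[-1,1]^{S\times A}$.

(iii) (*Act.*) Throughout the phase, follow a deterministic stationary policy $\mu$ that maximizes $\langle\hat r_m+\mathbf u_m/\zeta_m,\pi(\mu)\rangle$.

We use a standard fact (Puterman [11, Chapter 8]). In a finite MDP where every stationary policy has a single recurrent class, some deterministic stationary policy maximizes the average reward, and such a policy can be found by linear programming.

**Corollary 5.1.** *Under Assumptions 2.1 and 2.2, Algorithm 3 satisfies $\limsup_T L_T\le0$ with probability 1, and*
$$\mathbb E[L_T]\le(4\kappa+35|S||A|)\,T^{-\beta}.$$

**Proof.** Let $K$ be the set of stationary distributions of deterministic policies. Redefine $\Lambda(x,\delta)=\mathbb E\max_{k\in K}\langle x+\delta\mathbf u,k\rangle$, with $\mathbf u$ uniform on $[-1,1]^{S\times A}$. Parts (a) and (b) of Lemma 4.3 hold by the fact just quoted and because $\mathbb E\mathbf u=0$ and $\|\mathbf u\|\le1$. Lemma 4.1 gives part (c), with $C=|S||A|$ and with $p(x)$ in place of $\pi(\sigma(x,\delta))$. At noise level $\delta_m$, we have $p(X_{t_m})=\pi_m$. The proofs of Proposition 4.1 and Theorem 4.1 now apply unchanged. □

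## 6. Conclusions.

Adding noise to unperturbed optimal action values can cause linear regret, even in a rapidly mixing MDP with two states. If the planning step accounts for the noise, the optimal average reward serves as a potential, and the guarantee sought in [15] follows by telescoping. The results of [15] on approximate planning, on-trajectory observations, and tracking are built on Algorithm 1. We have not examined whether they carry over to the corrected algorithms.

## Appendix. Proofs.

**Proof of Lemma 2.1.** Fix $T$. Let $c_m\le\ell_m$ be the number of steps $t<T$ in phase $m$, and let $\mathbf Y_m\in[0,c_m]$ be the reward earned on those steps. Let $\mathcal F_m$ be the history up to and including the state $\mathbf s_{t_m}$, and put $\mathbf Z_m=\mathbb E[\mathbf Y_m\mid\mathcal F_m]-\mathbf Y_m$.

The policy $\sigma_m$ is independent of $\mathcal F_m$. By (1), the conditional mean $\mathbb E[\mathbf Y_m\mid\mathcal F_m]$ is thus within $\kappa$ of $\langle R_m,\pi_m\rangle$. Also by (1), the suprema in $TL_T$ and $D_T$ differ by at most $\kappa$. Hence
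$$\Big|TL_T-D_T-\sum_{m=1}^M\mathbf Z_m\Big|\le\kappa(M+1)\le4\kappa T^{1-\beta}.$$
Taking expectations proves the first claim.

Azuma's inequality [2] states that martingale differences with $|\mathbf Z_m|\le c_m$ satisfy $\Pr(|\sum_m\mathbf Z_m|\ge b)\le2\exp(-b^2/(2\sum_mc_m^2))$ for all $b>0$. Here $\sum_mc_m^2\le\ell_MT\le3T^{5/4}$. Thus, for every $\eta>0$,
$$\Pr\Big(\Big|\sum_m\mathbf Z_m\Big|\ge\eta T\Big)\le2\exp(-\eta^2T^{3/4}/6).$$
These bounds are summable in $T$, so the Borel–Cantelli lemma proves the second claim. □

**Proof of Lemma 4.1.** Evaluating each of the two objectives at the maximizer of the other gives
$$\langle z,p(q)\rangle\le F(q+z)-F(q)\le\langle z,p(q+z)\rangle.$$
The equality in the lemma therefore holds for some $\bar p$ on the segment from $p(q)$ to $p(q+z)$.

The vectors $q+\delta\mathbf u$ and $q+z+\delta\mathbf u$ are uniform on two cubes of side $2\delta$. The fraction of either cube that lies outside the other is at most $\sum_i|z_i|/(2\delta)$. The two densities thus differ by at most $n\|z\|/\delta$ in $L^1$. Hence $\|p(q+z)-p(q)\|_1\le n\|z\|/\delta$, which gives the inequality. □

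**Proof of Lemma 4.2.** Regard $g$ as a function on $S\times A$ that ignores the action. Iterating the equation $n$ times gives
$$g(s)=\sum_{t<n}\rho^t\big(\langle y,d_t(\mu;s)\rangle-c\big)+\rho^n\langle g,d_n(\mu;s)\rangle.$$
Subtract the same identity at $s^+$. By (1), the two sums differ by at most $2\kappa\|y\|$, and the difference of the last terms tends to zero as $n\to\infty$. □

**Proof of Lemma 4.3.** The function $F_\delta$ is monotone, and $F_\delta(q+c)=F_\delta(q)+c$ for constants $c$. Moreover,
$$\max_a q(a)\le F_\delta(q)\le\max_a q(a)+\delta,\qquad F_{\delta'}(q)\le F_\delta(q)+\delta'-\delta.$$

*Existence.* We use the usual vanishing-discount argument. For $\rho\in(0,1)$, the contraction principle gives a function $v$ with $v(s)=F_\delta((x+\rho Pv)(s,\cdot))$ for all $s$. Then $h_\rho=v-v(s^+)$ and $\lambda_\rho=(1-\rho)v(s^+)$ satisfy
$$\lambda_\rho+h_\rho(s)=F_\delta\big((x+\rho Ph_\rho)(s,\cdot)\big).$$
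By Lemma 4.1 with $q=0$, the right-hand side equals $F_\delta(0)+\langle(x+\rho Ph_\rho)(s,\cdot),\mu(s)\rangle$ for some $\mu\in\Sigma$. Lemma 4.2 gives $\|h_\rho\|\le2\kappa\|x\|$, so $\lambda_\rho$ is bounded as well. Any limit point of $(\lambda_\rho,h_\rho)$ as $\rho\uparrow1$ solves (8).

*Uniqueness and part (c).* Let $(\lambda,h)$ and $(\lambda',h')$ solve (8) for $(x,\delta)$ and $(x+y,\delta)$, respectively. Put $g=h'-h$ and $z=y+Pg$, and let $\sigma$ be the policy defined by $x$, $\delta$, and $h$. Subtract the two equations and apply Lemma 4.1 in each state. This yields a policy $\mu\in\Sigma$ such that
$$\lambda'-\lambda+g(s)=\langle z(s,\cdot),\mu(s)\rangle\le\langle z(s,\cdot),\sigma(s)\rangle+|A|\,\|z\|^2/\delta. \tag{10}$$
Lemma 4.2, applied to the equality in (10), gives $\|g\|\le2\kappa\|y\|$. Taking $y=0$ shows that $h'=h$ and then $\lambda'=\lambda$, which proves uniqueness.

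For general $y$, we have $\|z\|^2\le(1+2\kappa)^2\|y\|^2\le5\kappa^2\|y\|^2$, because $\kappa>5$. Now average the inequality in (10) over the stationary state distribution of $\sigma$. The terms in $g$ cancel by (2), and part (c) remains.

*Part (a).* Equation (8) implies $\lambda+h(s)\ge(x+Ph)(s,a)$ for all $(s,a)$. Averaging against $\pi(\mu)$ and using (2) gives the lower bound. Evaluating (8) at a state where $h$ is largest gives the upper bound.

*Part (b).* Let $(\lambda,h)$ and $(\lambda',h')$ solve (8) for $(x,\delta)$ and $(x,\delta')$, respectively. Let $h'-h$ attain its maximum $c$ at the state $s$. Then $Ph'\le Ph+c$, so
$$\lambda'+h'(s)\le F_\delta\big((x+Ph)(s,\cdot)\big)+c+\delta'-\delta=\lambda+h'(s)+\delta'-\delta.\qquad\square$$
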